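\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\vOne}{\mathbf{1}}
\newcommand{\opt}{^{\star}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Tight Convergence Analysis of Gradient Tracking on Undirected Networks for Smooth Convex Optimization at the Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much averaging the distributed gradient tracking method needs at its largest usable step size, when the objective functions are smooth and convex and the mixing matrix is symmetric. At this step size the iterates can oscillate forever, and no dissipativity certificate that bounds the sum of the objective gaps exists. We show that the running average still converges at the rate $O(1/K)$, and that this rate requires averaging over a constant fraction of the history. On every network with at least two agents, the average of the last $m$ iterates, with $m$ even, has worst-case error of order $[K(m+\sqrt K)]^{-1/2}$. No convex combination of these iterates achieves a better order. In particular, the mean of the agents' last iterates has the exact rate $K^{-3/4}$. For one agent, the method is gradient descent with step size $2/\beta$ on a $\beta$-smooth function, and the midpoint of the last two iterates has the exact rate $K^{-2/3}$. The worst case is taken over all dimensions, and the constants depend on the network.
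\end{abstract}

\section{Introduction}

Gradient tracking~\cite{nedic,qu} allows a network of agents to minimize the sum of their objective functions with a constant step size. For smooth convex functions, Qu and Li~\cite{qu} proved that the running average of the iterates converges at the rate $O(1/K)$ if the step size is small. Building on~\cite{hu,lessard}, Han~\cite{han} obtained the same conclusion from a linear matrix inequality (LMI), and found numerically that the LMI admits far larger step sizes. Two questions arise about the limits of that result. One is whether the range of step sizes can be enlarged further. The other is whether the running average is needed, or whether a point formed from recent iterates has the same guarantee over the whole range. Both questions are decided at the right end of the range, which we call the critical step size.

Two lines of work are closely related. The first sharpens the analysis of constant step sizes. For gradient tracking, Koloskova et al.~\cite{koloskova} identified the role of the smallest eigenvalue of the mixing matrix, and Tian et al.~\cite{tian} computed exact worst-case linear rates. For gradient descent, the exact last-iterate bound for step sizes below $2/\beta$ was conjectured by Drori and Teboulle~\cite{drori} and proved by Kim~\cite{kim}. That bound gives no decay at $2/\beta$.

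The second line compares averaged and last iterates. Davis and Yin~\cite{davis} showed for splitting methods that the two have rates of essentially $1/K$ and $1/\sqrt K$, and Golowich et al.~\cite{golowich} found the same separation for saddle-point problems. Gradient descent with step size $2/\beta$ is a Peaceman--Rachford iteration, so the $O(1/K)$ rate of its running average is essentially contained in~\cite{davis}. We are not aware of a tight rate for short averages at the critical step size, even for one agent.

\paragraph*{Contribution}
We consider any connected network with a symmetric mixing matrix whose smallest eigenvalue satisfies $\lambda_n>-1$. The conclusion of~\cite{han} holds for all $\beta$-smooth convex problems exactly when $\eta\le\eta\opt=(1+\lambda_n)^2/(2\beta)$. The endpoint is included, although no certificate of the kind used in~\cite{han} exists there. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that at $\eta\opt$ the average of the last $m$ iterates, for even $m$, has worst-case error of order
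\begin{equation}\label{eq:rate}
\rho_{K,m}:=\frac{1}{\sqrt{K(m+K^{\nu})}},\qquad
\nu:=\begin{cases}1/3&\text{for one agent},\\ 1/2&\text{for two or more agents}.\end{cases}
\end{equation}
Short averages therefore converge as $K^{-2/3}$ and $K^{-3/4}$, strictly between the two familiar rates. The lower bound uses dimension $O(K)$ and applies to the whole convex hull of the last $m$ iterates of all agents. The exponent $3/4$ also governs smaller step sizes. With two or more agents and $\eta=(1-\gamma)\eta\opt$, the best constant in an $O(1/K)$ bound for the mean of the last iterates grows as $\gamma^{-1/4}$ when $\gamma\to0$, up to a logarithmic factor (Proposition~\ref{prop:sub}).

\section{Problem Description}

\subsection{Notation}

The Euclidean norm is $|\cdot|$. For $a,b\in(\RR^d)^n$, let $\ip ab:=\frac1n\sum_i a_i^Tb_i$, with associated norm $\norm\cdot$. We write $\bar a:=\frac1n\sum_ia_i$ and $a_\perp:=a-\vOne\bar a$. An $n\times n$ matrix acts on the agent index. The letter $z$ denotes both a complex variable and the forward shift $(za)^k=a^{k+1}$. The positive constants $c$ and $C$, and the constants in $O(\cdot)$, depend only on the mixing matrix and may change from line to line.

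\subsection{Problem description}

The agents minimize $f_0:=\frac1n\sum_{i=1}^nf_i$ over $\RR^d$ by the iteration
\begin{equation}\label{eq:gt}
x^{k+1}=Wx^k-\eta s^k,\qquad s^{k+1}=Ws^k+g(x^{k+1})-g(x^k),\qquad s^0=g(x^0),
\end{equation}
where $g(x):=(\nabla f_i(x_i))_{i=1}^n$ and $\eta>0$. The following assumption holds throughout.

\begin{assumption}
Each $f_i$ is convex and $\beta$-smooth, and $f_0$ attains its minimum $f_0\opt$ at some $x\opt$. The matrix $W$ is symmetric, doubly stochastic, and irreducible, and its smallest eigenvalue satisfies $\lambda_n>-1$.
\end{assumption}

An instance has \emph{radius} $R$ if $\norm{x^0-\vOne x\opt}\le R$ and $\norm{g(\vOne x\opt)}\le\beta R$. We write
\[
h:=\frac{(1+\lambda_n)^2}{2},\qquad \eta\opt:=\frac h\beta,\qquad \eta=(1-\gamma)\eta\opt .
\]
For $n=1$ we have $h=2$, and \eqref{eq:gt} is gradient descent. For $n\ge2$ we have $h<2$. We study the sliding averages
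\[
\hat x^{K,m}:=\frac1m\sum_{k=K-m+1}^Kx^k,\qquad 1\le m\le K+1 .
\]
The running average of~\cite{han,qu} is the case $m=K+1$.

\section{Convergence Analysis}

\subsection{The algorithm as a feedback interconnection}

We first normalize. After translating and rescaling the variable, we have $x\opt=0$ and $R=1$. After multiplying the functions by $\eta/h$, the step size is $h$ and the functions are $(1-\gamma)$-smooth. Objective gaps in the original units are $hR^2/\eta$ times the normalized ones. Finally, we subtract from each $f_i$ its tangent at $0$. Then $f_i\ge f_i(0)=0$, while $f_0$ changes only by a constant.

Let $u^k$ be the vector of gradients of the new functions at $x^k$. The triple $\xi:=(x,s,u)$ solves the linear system
\begin{equation}\label{eq:lin}
x^{k+1}=Wx^k-hs^k,\qquad s^{k+1}=Ws^k+u^{k+1}-u^k,\qquad \bar s^k=\bar u^k .
\end{equation}
Conversely, suppose a solution of \eqref{eq:lin} satisfies $u_i^k=\nabla f_i(x_i^k)$ for $k\le K$. Up to time $K$, it is then a run of \eqref{eq:gt} with step size $h$ on the functions
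\begin{equation}\label{eq:tilt}
y\mapsto f_i(y)+(s_i^0-u_i^0)^Ty ,
\end{equation}
whose mean is still $f_0$. In the rest of this section $0\le\gamma<1$, so the functions are $1$-smooth and $\norm{\xi^0}\le C$.

\subsection{Basic properties of convex functions}

Define $p^k:=x^k-u^k$ and $e_k:=\ip{u^k}{p^k}$.

\begin{prop}
For all $k,j\ge0$,
\begin{equation}\label{eq:basic}
e_k\ge0,\qquad \ip{u^k-u^j}{p^k-p^j}\ge0,\qquad \ip{u^k}{p^j}\le e_k+e_j .
\end{equation}
If $\hat e$ and $\hat p$ are the averages of $e_k$ and $p^k$ over a finite set of times, then
\begin{equation}\label{eq:jensen}
f_0(y)\le \hat e+\tfrac12\norm{\vOne y-\hat p}^2\qquad\text{for all }y\in\RR^d .
\end{equation}
\end{prop}

\begin{proof}
A $1$-smooth convex function satisfies (see, e.g., \cite{taylor})
\begin{equation}\label{eq:interp}
f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac12|\nabla f(y)-\nabla f(x)|^2 .
\end{equation}
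Let $G_i^k:=f_i(x_i^k)-\frac12|u_i^k|^2$. Then \eqref{eq:interp} gives $\bar G^j\ge\bar G^k+\ip{u^k}{p^j-p^k}$. Taking the origin as either of the two points gives $0\le\bar G^k\le e_k$. These inequalities imply \eqref{eq:basic}.

Smoothness also gives $f_i(y')\le G_i^k+\frac12|y'-p_i^k|^2$ for all $y'$. To obtain \eqref{eq:jensen}, put $y'=p_i^k+y-\hat p_i$, average over $k$ and $i$, and use convexity.
\end{proof}

\subsection{A dissipation inequality at the critical step size}

Expand all vectors in an orthonormal eigenbasis of $W$, and call each coefficient sequence a \emph{mode}. The mode with eigenvalue $1$ is the mean. It satisfies $\bar x^{k+1}=\bar x^k-h\bar u^k$, and hence
\begin{equation}\label{eq:mean}
(\bar u^k)^T\bar p^k=\frac{|\bar x^k|^2-|\bar x^{k+1}|^2}{2h}-\Big(1-\frac h2\Big)|\bar u^k|^2 .
\end{equation}
A mode with eigenvalue $\lambda\ne1$ is an exponentially stable system with state $(x,s-u)$. Its transfer function from $u$ to $-p$ is
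\[
L_\lambda(z)=1+\frac{h(z-1)}{(z-\lambda)^2}.
\]
For $|z|=1$, direct expansion gives
\[
1+\frac{(1+\lambda)^2}{2}\re\frac{z-1}{(z-\lambda)^2}
=\frac{(1-\lambda)|z+1|^2\,\big[(1-\lambda)^3+(1+3\lambda)|z-1|^2\big]}{4|z-\lambda|^4}.
\]
The bracket is affine in $|z-1|^2\in[0,4]$. Its endpoint values $(1-\lambda)^3$ and $(1+\lambda)^2(5-\lambda)$ are positive. The left side equals $\re L_\lambda$ when $\lambda=\lambda_n$. When $\lambda>\lambda_n$, the function $\re L_\lambda$ is a strict convex combination of the left side and $1$. Thus, for $n\ge2$ and $|z|=1$,
\begin{equation}\label{eq:freq}
\re L_{\lambda_n}(z)\ge c|z+1|^2,\qquad \re L_\lambda(z)\ge c\quad(\lambda_n<\lambda<1).
\end{equation}
For $n\ge2$, we write $\xi_\perp=\xi_{\rm c}+\xi_{\rm r}$, where $\xi_{\rm c}$ is the projection onto the eigenspace of $\lambda_n$.

\begin{lem}\label{lem:diss}
Let $\xi$ be any solution of \eqref{eq:lin} with $\ip{u^k}{p^k}\ge0$ for all $k\ge 0$. Then
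\[
\sup_k\norm{\xi^k}^2+\sum_k\ip{u^k}{p^k}\le C\norm{\xi^0}^2 .
\]
If $n\ge2$, then $\bar u$, $(z+1)\xi_{\rm c}$, $\xi_{\rm r}$, and $(z^2-1)\xi$ have $\ell_2$-norms at most $C\norm{\xi^0}$.
\end{lem}

\begin{proof}
Fix $N$ and a mode with $\lambda\ne1$. Let $\tilde u$ equal its input on $[0,N]$ and vanish elsewhere. By causality,
\[
\sum_{k=0}^N(u^k)^Tp^k=\sum_{k=0}^N(u^k)^Tp^k_{\rm free}-Q,\qquad Q:=\sum_k(\tilde u^k)^T(L_\lambda\tilde u)^k ,
\]
where the free response $p_{\rm free}$ decays geometrically from size $C\norm{\xi^0}$. Parseval's identity and \eqref{eq:freq} give $Q\ge c\sum_{k\in\mathbb Z}|\tilde u^k+\tilde u^{k+1}|^2$. If $\lambda>\lambda_n$, they also give $Q\ge c\sum_k|\tilde u^k|^2$.

The first bound implies $|u^N|^2\le CQ$ and, by telescoping, $|\tilde u^k|^2\le C(k+1)Q$. The free response therefore contributes at most $C\norm{\xi^0}\sqrt Q\le C\norm{\xi^0}^2+Q/2$. Adding all modes and using \eqref{eq:mean}, we obtain
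\[
\sum_{k=0}^N\ip{u^k}{p^k}+\frac{|\bar x^{N+1}|^2}{2h}+\Big(1-\frac h2\Big)\sum_{k=0}^N|\bar u^k|^2+\frac12\sum_{\rm modes}Q\le C\norm{\xi^0}^2 .
\]
Since $N$ is arbitrary, $\bar x$ and $u$ are bounded by $C\norm{\xi^0}$. For $n\ge2$, so are the $\ell_2$-norms of $\bar u$, $(z+1)u_{\rm c}$, and $u_{\rm r}$. Stability of the modes transfers these bounds from $u_\perp$ to $\xi_\perp$. The last claim follows because $(z^2-1)\bar x=-h(z+1)\bar u$.
\end{proof}

By \eqref{eq:basic}, the lemma applies to the trajectory of the algorithm. It also applies to each difference $(z^t-1)\xi$, started at any time. In particular,
\begin{equation}\label{eq:mono}
\norm{\xi^{k+t}-\xi^k}\le C\norm{\xi^{j+t}-\xi^j}\qquad(k\ge j).
\end{equation}

\subsection{Displacement of the iterates}

For $n\ge2$ and even $t$, the triangle inequality gives $\sum_k\norm{\xi^{k+t}-\xi^k}^2\le Ct^2$. We now improve $t^2$ to $t$. The proof uses the last inequality in \eqref{eq:basic} at every time lag, as in the theory of Zames and Falb~\cite{zames}.

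\begin{lem}\label{lem:disp}
For even $t\ge2$, we have $\sum_k\norm{\xi^{k+t}-\xi^k}^2\le Ct$. Consequently,
\[
\norm{\xi^{k+t}-\xi^k}\le C\sqrt{t/(k+1)}\qquad\text{for all }k\ge0 .
\]
\end{lem}

\begin{proof}
The second claim follows from the first and \eqref{eq:mono}. Fix $N$. For $l\in\mathbb Z$, let $[a,b]_l$ be the sum of $\ip{a^j}{b^{j+l}}$ over all $j$ with $j,j+l\in[0,N]$. Write $\simeq$ for equality up to $O(1)$, uniformly in $l$ and $N$. For bounded sequences,
\[
[za,b]_l\simeq[a,b]_{l-1},\qquad[a,zb]_l\simeq[a,b]_{l+1}.
\]
If both sequences have $\ell_2$-norm $O(1)$, then $[a,b]_l\simeq0$. Moreover, $[a,a]_l$ is even in $l$, and
\begin{equation}\label{eq:auto}
\sum_{j=0}^{N-t}\norm{a^{j+t}-a^j}^2\le2\big([a,a]_0-[a,a]_t\big).
\end{equation}
By \eqref{eq:basic} and Lemma~\ref{lem:diss}, $[u,p]_l\le C$ for every $l$. Let $\alpha_l:=[\bar x,\bar x]_l$.

Suppose $n=1$. Then $u=(1-z)x/2$ and $p=(1+z)x/2$, so $4[u,p]_l\simeq\alpha_{l+1}-\alpha_{l-1}$. Summing over $l=-1,-3,\dots,1-t$ gives $\alpha_0-\alpha_t\le Ct$. The claim follows from \eqref{eq:auto} and $s=u=(1-z)x/2$.

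Suppose $n\ge2$. From \eqref{eq:lin},
\[
(z+1)x_{\rm c}=(1+\lambda_n)x_{\rm c}-hs_{\rm c},\qquad (z+1)(s_{\rm c}-u_{\rm c})=(1+\lambda_n)s_{\rm c}-2u_{\rm c}.
\]
Hence $w:=x_{\rm c}/(1+\lambda_n)+(s_{\rm c}-u_{\rm c})/2$ satisfies $(z+1)w=p_{\rm c}$. All three of these sequences have $\ell_2$-norm $O(1)$ by Lemma~\ref{lem:diss}. Modulo sequences of $\ell_2$-norm $O(1)$, we therefore have
\begin{equation}\label{eq:mod}
x_{\rm c}\equiv u_{\rm c},\qquad s_{\rm c}\equiv\frac{2u_{\rm c}}{1+\lambda_n},\qquad w\equiv\chi u_{\rm c},\qquad\text{where }\chi:=\frac2{1+\lambda_n}-\frac12>0 .
\end{equation}
With $\omega_l:=[w,w]_l$, it follows that
\[
[\bar u,\bar p]_l\simeq[\bar u,\bar x]_l\simeq S_l:=\frac{\alpha_l-\alpha_{l-1}}h,\qquad
[u_{\rm c},p_{\rm c}]_l\simeq\frac{[w,p_{\rm c}]_l}\chi\simeq T_l:=\frac{\omega_l+\omega_{l+1}}\chi .
\]
Since $[u_{\rm r},p_{\rm r}]_l\simeq0$, we have $S_l+T_l\le C$ for all $l$. Next,
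\[
S_{l+1}-S_l\simeq-h[\bar u,\bar u]_l\simeq0,\qquad T_l+T_{l-1}\simeq\chi^{-1}[p_{\rm c},p_{\rm c}]_l\simeq0 .
\]
Thus $S_{-l}=-S_{l+1}\simeq-S_l$ and $T_{-l}=T_{l-1}\simeq-T_l$. The upper bounds at $l$ and $-l$ now give $S_l+T_l\simeq0$. Replacing $l$ by $l+1$ gives $S_l-T_l\simeq0$. So $S_l$ and $T_l$ are both $O(1)$, and
\[
\alpha_0-\alpha_t=-h\sum_{l=1}^tS_l\le Ct,\qquad \omega_0-\omega_t=\chi\sum_{l=0}^{t-1}(-1)^lT_l\le Ct .
\]
By \eqref{eq:auto}, the claimed bound holds for $\bar x$ and $w$. By \eqref{eq:mod} and Lemma~\ref{lem:diss}, it holds for $\xi$.
\end{proof}

With two or more agents, dissipation prevents the two-step velocity from changing direction quickly. This improves the bound for short displacements.

\begin{lem}\label{lem:speed}
If $n\ge2$, then $\norm{\xi^{k+2}-\xi^k}\le C(k+1)^{-3/4}$.
\end{lem}

\begin{proof}
Let $\delta:=(z^2-1)\xi$ and $b_K:=\sup_{k\ge K}\norm{\delta^k}$. For any integer $\tau\ge1$,
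\[
\delta=\frac1\tau(z^{2\tau}-1)\xi-\frac1\tau\sum_{l=0}^{\tau-1}(z^{2l}-1)\delta .
\]
Take $\ell_2$-norms over $k\ge K$. The first term has norm at most $C/\sqrt\tau$ by Lemma~\ref{lem:disp}. Lemma~\ref{lem:diss}, applied to $\delta$ from time $K$, bounds the norm of $(z^2-1)\delta$ by $Cb_K$. So the second term has norm at most $C\tau b_K$. By \eqref{eq:mono}, the left side has norm at least $c\sqrt K\,b_{2K}$. Hence
\[
b_{2K}\le\frac{C}{\sqrt{K\tau}}+\frac{C'\tau}{\sqrt K}\,b_K .
\]
For large $K$, the choice $\tau=\lfloor\sqrt K/(2C')\rfloor$ gives $b_{2K}\le CK^{-3/4}+b_K/2$. Since $2^{3/4}<2$ and $b_K$ is bounded and nonincreasing, induction over powers of two completes the proof.
\end{proof}

\subsection{Convergence of sliding averages}

The next lemma converts a displacement into an objective gap.

\begin{lem}\label{lem:window}
Let hats denote averages over $j\le k<j+m$. Let $a$ be the mean of $\hat x$ over the agents, and let $D:=\norm{\xi^{j+m}-\xi^j}/m$. Then $|\hat x_i-a|^2\le CD$ for every $i$, and
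\[
f_0(y)\le CD+|y-a|^2\qquad\text{for all }y\in\RR^d .
\]
If $n\ge2$, then also $\frac1m\sum_{k=j}^{j+m-1}|\bar u^k|^2\le CD$.
\end{lem}

\begin{proof}
Consider a mode with $\lambda\neq1$ and state matrix $A_\lambda$. Extend its input on the window $m$-periodically, and let $p_{\rm per}$ be the periodic output. At time $j$, the true and periodic states differ by $(A_\lambda^m-I)^{-1}$ times the change of the true state across the window. This inverse is bounded uniformly in $m$, and the difference of states decays geometrically. Thus the window average of $|p-p_{\rm per}|$ is $O(D)$.

Since $L_\lambda(1)=1$, we have $\hat p_{\rm per}=-\hat u$, so $\hat x=O(D)$ in this mode. Since $\re L_\lambda\ge0$, the discrete Parseval identity shows that the window average of $u^Tp_{\rm per}$ is at most $-|\hat u|^2$. Adding the modes and using \eqref{eq:mean} and the boundedness of $\xi$, we obtain
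\[
\hat e+\norm{\hat u_\perp}^2+\Big(1-\frac h2\Big)\frac1m\sum_{k=j}^{j+m-1}|\bar u^k|^2\le CD .
\]
The mean of $\hat u$ is $(\bar x^j-\bar x^{j+m})/(hm)=O(D)$, and $D^2\le CD$. The claims follow from \eqref{eq:jensen} and $\hat p=\vOne a+\hat x_\perp-\hat u$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $0<\eta\le\eta\opt$, and consider an instance of radius $R$ in any dimension. Let $K\ge1$ and $1\le m\le K+1$, and suppose that $m$ is even or $m>K/2$. Then every agent $i$ satisfies
\[
f_0(\hat x_i^{K,m})-f_0\opt\le \frac{CR^2}{\eta}\,\rho_{K,m},
\]
where $\rho_{K,m}$ is given by \eqref{eq:rate}. If $n\ge2$, then also $f_0(\bar x^K)-f_0\opt\le CR^2\eta^{-1}K^{-3/4}$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:window} with $j=K-m+1$. If $m>K/2$, then $D\le C/m\le C\rho_{K,m}$. Otherwise $m$ is even and $j\ge K/2$, so Lemma~\ref{lem:disp} gives $D\le C(Km)^{-1/2}$. For $n\ge2$, Lemma~\ref{lem:speed} also gives $D\le CK^{-3/4}$, and hence $D\le C\rho_{K,m}$.

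The remaining case is $n=1$ with even $m<K^{1/3}$ and $j\ge K/2$. Let $M$ be the least even integer with $M\ge K^{1/3}$, and apply Lemma~\ref{lem:window} to the window of length $M$ starting at $j$. Both $a$ and $\hat x^{K,m}$ are convex combinations of the points $(x^{j+2l}+x^{j+2l+1})/2$ with $0\le l<M/2$. By Lemma~\ref{lem:disp}, these points lie within $C\sqrt{M/K}$ of each other. Therefore
\[
f_0(\hat x^{K,m})\le C(KM)^{-1/2}+CM/K\le CK^{-2/3}\le C\rho_{K,m}.
\]

For the last claim, use the window $\{K,K+1\}$. Then $|\bar x^K-a|^2=h^2|\bar u^K|^2/4\le CD$, and $D\le CK^{-3/4}$.
\end{proof}

\section{Lower Bound}

We write down a solution of the linear system \eqref{eq:lin} and then find convex functions that generate it. The solution combines a slowly moving mean with an oscillation of period two. The amplitude of the oscillation follows a copy of the path of the mean, which cancels the leading obstruction to convexity.

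\subsection{Interpolating an alternating sequence}

The following lemma uses the classical representation of a convex function as a maximum of affine functions~\cite{rockafellar}. Passing from there to a smooth function is standard in performance estimation~\cite{taylor}.

\begin{lem}\label{lem:alt}
Let $r_k,q_k$ $(0\le k\le K)$ be vectors such that $r_k^Tq_j=(-1)^{k+j}\Gamma_j+E(k,j)$. Let $\ell$ be a linear function and let $\delta>0$. Suppose that
\begin{enumerate}
\item[(a)] $|E(k,j)|\le\delta$ and $\Gamma_j\ge10\delta$ for all $k,j$;
\item[(b)] $E(k+2,j+2)-E(k+2,j)-E(k,j+2)+E(k,j)\ge0$ for all $k,j\le K-2$ of equal parity;
\item[(c)] $\ell(q_j)\le\Gamma_j/2$ for all $j$.
\end{enumerate}
Then there is a finite convex function $\varphi\ge\max\{0,\ell\}$ with $\varphi(0)=0$ and $r_k\in\partial\varphi(q_k)$ for all $k$.
\end{lem}

\begin{proof}
Set $\psi_0=\psi_1=0$ and $\psi_{l+2}=\psi_l+E(l,l+2)-E(l,l)$. By (b), $E(k,l+2)-E(k,l)$ is nondecreasing in $k$ within the parity class of $l$. Summing over $l$ between $k$ and $j$, in either order, gives
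\[
\psi_j\ge\psi_k+E(k,j)-E(k,k)\qquad(k\equiv j \bmod 2).
\]
Comparison with index $0$ or $1$ then gives $|\psi_k|\le2\delta$. Define
\[
a_k(q):=r_k^Tq+\psi_k-E(k,k)-3\delta,\qquad \varphi:=\max\{0,\ell,a_0,\dots,a_K\}.
\]
Then $a_k(0)\le0$, so $\varphi(0)=0$. Also $a_j(q_j)=\Gamma_j+\psi_j-3\delta\ge\Gamma_j/2$. For equal parities, the inequality for $\psi$ gives $a_k(q_j)\le a_j(q_j)$. For opposite parities, $a_k(q_j)\le-\Gamma_j+\delta\le0$. Together with (c), this shows that $a_j$ attains the maximum at $q_j$.
\end{proof}

\subsection{Choice of trajectory}

Let $1\le\tau\le K$ and $\varepsilon:=(K\tau)^{-1/2}$. The Fourier transform of $\sech$ is positive. Hence there are vectors $y_0,y_1,\dots$ in a real Hilbert space with
\[
y_k^Ty_j=H(k,j):=\varepsilon^2\exp\Big(-\frac{k+j}K\Big)\sech\Big(\frac{k-j}\tau\Big).
\]
Only the first $K+O(1)$ of them are used, so we may work in a Euclidean space of that dimension.

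We have $|\sech'|\le\sech$ and $|\sech''|\le\sech$. Thus a bounded shift of $(k,j)$ changes $H$ by a factor $1+O(1/\tau)$, and all second differences of $H$ are $O(H/\tau^2)$. Put
\[
X_k:=\sum_{l=0}^{k-1}y_l,\qquad b:=C_1X_{K+1}+y_K/\varepsilon ,
\]
where the constant $C_1$ is chosen below. Since $\sum_lH(k,l)\le C\varepsilon^2\tau$, all indices in use satisfy
\begin{equation}\label{eq:size}
0\le y_k^TX_j\le C/K,\qquad |X_j|\le C .
\end{equation}

Let $v$ be an eigenvector of $W$ for $\lambda_n$, scaled so that the numbers $\mu_i:=v_i^2$ have mean $1$. With $s:=(W-z)x/h$, system \eqref{eq:lin} is equivalent to
\begin{equation}\label{eq:io}
(z-W)^2x=-h(z-1)u,\qquad (z-1)\bar x=-h\bar u .
\end{equation}
We take the direct sum of two solutions, each lying in its own copy of the Euclidean space.

\emph{First block.} Let $\Pi(z):=\prod_{\lambda\ne1}(z-\lambda)^2/(1-\lambda)^2$, where the product runs over the eigenvalues of $W$. The entries $Q_i(z)$ of $(z-1)^2\Pi(z)(z-W)^{-2}\mu$ are polynomials with mean $\Pi$ and with $Q_i(1)=1$. Hence
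\[
x_i^k=Q_i(z)X_k,\qquad u_i^k=-h^{-1}\mu_i\Pi(z)y_k
\]
solves \eqref{eq:io}. In this block, $p_i^k=P_i(z)X_k$ for a polynomial $P_i$ with $P_i(1)=1$.

\emph{Second block.} Let $\zeta_k:=(-1)^k(b-X_k)$. For $n\ge2$, put $z_1:=h-\lambda_n^2>-1$, so that
\[
(z-\lambda_n)^2+h(z-1)=(z+1)(z-z_1).
\]
With $a:=[h(1+\lambda_n)^2(1+z_1)]^{-1/2}$, set
\[
x_i=-ahv_i(z-1)\zeta,\qquad u_i=av_i(z-\lambda_n)^2\zeta .
\]
This solves \eqref{eq:io}, and in this block
\[
u_i^k=av_i(-1)^k(z+\lambda_n)^2(b-X_k),\qquad p_i^k=av_i(-1)^k(z+z_1)y_k .
\]
For $n=1$, set instead $x=\zeta$ and $u=(1-z)\zeta/2$.

In both cases, adding the two blocks gives, for every $i$ with $\mu_i>0$,
\begin{equation}\label{eq:pair}
\frac h{\mu_i}(u_i^k)^Tp_i^j=-(\Pi y_k)^T(P_iX_j)+(-1)^{k+j}(b-AX_k)^T(By_j).
\end{equation}
For $n\ge2$, we have $A=(z+\lambda_n)^2/(1+\lambda_n)^2$ and $B=(z+z_1)/(1+z_1)$. For $n=1$, we have $A=P_1=(z+1)/2$ and $B=\Pi=1$. All four polynomials equal $1$ at $z=1$.

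\begin{thm}\label{thm:lower}
There are constants $c,C,K_0>0$, depending only on $W$, with the following property. Let $\beta,R>0$, $K\ge K_0$, $1\le m\le K+1$, and $(1-c/K)\eta\opt\le\eta\le\eta\opt$. Then there is an instance of radius $R$ and dimension at most $CK$ such that
\[
f_0(y)-f_0\opt\ge\frac{cR^2}{\eta}\,\rho_{K,m}
\]
for every $y$ in the convex hull of $\{x_i^k:1\le i\le n,\ K-m<k\le K\}$.
\end{thm}

\begin{proof}
We use the normalized step size $h$. It suffices to construct an instance of radius $O(1)$, since the variable can then be rescaled. Let $\kappa:=\gamma/(1-\gamma)$. For a finite convex function $\varphi$, its Moreau envelope
\[
\mathcal M\varphi(x):=\min_q\Big\{\varphi(q)+\frac{|x-q|^2}{2(1+\kappa)}\Big\}
\]
is convex and $(1-\gamma)$-smooth. Its gradient at $q+(1+\kappa)u$ equals $u$ whenever $u\in\partial\varphi(q)$.

If $m>K/4$, we use the Huber function, as in~\cite{drori}. Take $d=1$, $f_i=\mathcal M(|\cdot|/(8K))$, and $x_i^0=1$. The agents perform gradient descent and remain in $[3/4,1]$ up to time $K$. On this interval, $f_0\ge1/(16K)\ge c\rho_{K,m}$.

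Now let $m\le K/4$, and use the trajectory above with $\tau:=\max\{4m,C_0K^\nu\}$, where $C_0\ge1$ is chosen below. For large $K$ we have $\tau\le K$ and $\varepsilon\ge c\rho_{K,m}$. Fix $i$ with $\mu_i>0$, and set
\[
r_k:=\frac h{\mu_i}u_i^k,\qquad q_k:=p_i^k-\kappa u_i^k,\qquad \Gamma_j:=b^T(By_j).
\]
By \eqref{eq:pair}, these vectors have the form required in Lemma~\ref{lem:alt}, with
\begin{equation}\label{eq:E}
E(k,j)=-(\Pi y_k)^T(P_iX_j)-(-1)^{k+j}(AX_k)^T(By_j)-\frac{\kappa h}{\mu_i}(u_i^k)^Tu_i^j .
\end{equation}
We verify the three conditions, with constants common to all agents.

\emph{Condition (a).} By \eqref{eq:size}, the first two terms of \eqref{eq:E} have total magnitude at most $C_2/K$, where $C_2$ does not depend on $C_1$. Put $\delta:=(C_2+1)/K$. Since $B(1)=1$, we have $y_l^T(By_j)\ge H(l,j)/2$ for large $K$. Also $\sum_{l=0}^KH(l,j)\ge c\varepsilon^2\tau=c/K$ for $0\le j\le K$. A large enough $C_1$ therefore gives
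\begin{equation}\label{eq:Gamma}
\Gamma_j\ge10\delta+\frac{H(K,j)}{2\varepsilon}.
\end{equation}
With $C_1$ fixed, $b$ and $u_i^k$ are $O(1)$. The last term of \eqref{eq:E} then has magnitude at most $1/K$ if $\gamma K$ is small enough.

\emph{Condition (b).} Let $z$ shift $k$, and let $z'$ shift $j$. Since $(z-1)X=y$, the mixed difference in (b) equals
\[
-(z+1)(z'+1)\Psi(z,z')H(k,j)+O(\kappa)H(k,j),
\]
where
\[
\Psi(z,z'):=(z-1)\Pi(z)P_i(z')+(z'-1)A(z)B(z').
\]
Here the term $O(\kappa)H$ comes from the last term of \eqref{eq:E}, because $b$ cancels in $u_i^{k+2}-u_i^k$. We also have
\[
(1-zz')H=(1-\exp(-2/K))H\ge H/K .
\]
For $n=1$, $\Psi$ equals $zz'-1$ exactly. For $n\ge2$, the polynomial $\Psi-(zz'-1)$ vanishes to second order at $(1,1)$. Applied to $H$, it therefore gives $O(H/\tau^2)$, where $\tau^2\ge C_0^2K$. In both cases $-\Psi H\ge H/(2K)$ once $C_0$ is large. Thus (b) holds if $\gamma K$ is small enough.

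\emph{Condition (c).} Let $\ell(q):=\theta\,y_K^Tq'/(\varepsilon\tau)$, where $q'$ is the first block of $q$ and $\theta>0$. The first block of $q_j$ is a combination of $X_j,\dots,X_{j+O(1)}$ with bounded coefficients. Using $\exp(-|t|)\le\sech t\le2\exp(-|t|)$ and summing a geometric series, we get
\[
|y_K^Tq_j'|\le C\tau H(K,j)\qquad(0\le j\le K).
\]
By \eqref{eq:Gamma}, condition (c) holds for every small enough constant $\theta$.

\emph{The instance.} Let $\varphi_i$ be given by Lemma~\ref{lem:alt}, and set $f_i:=\mathcal M(\mu_i\varphi_i/h)$. If $\mu_i=0$, then $u_i\equiv0$, and we set $f_i:=0$. In both cases $f_i\ge f_i(0)=0$, and $\nabla f_i(x_i^k)=u_i^k$ for $k\le K$. Since $\norm{\xi^0}=O(1)$, the functions \eqref{eq:tilt} form an instance of radius $O(1)$ that generates our trajectory.

The gradient of $\ell$ has norm at most $\theta/\tau$. Since $\varphi_i\ge\ell$ and $\bar\mu=1$,
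\[
f_0(y)\ge \ell(y)/h-C\theta^2/\tau^2\qquad\text{for all }y .
\]
For any agent $i$ and any $j$ with $K-\tau/4<j\le K$, the identity $Q_i(1)=1$ gives
\[
y_K^T(Q_iX_j)=\sum_{l=0}^{j-1}H(K,l)+O(\varepsilon^2)\ge c\varepsilon^2\tau .
\]
The last step keeps only the terms with $K-\tau\le l\le K-\tau/4$. Thus $\ell\ge c\theta\varepsilon$ at the last $m$ iterates of all agents, and hence on their convex hull. Finally, $\tau^3\ge K$ implies $\tau^{-2}\le\varepsilon$. On the hull we therefore have $f_0\ge(c\theta-C\theta^2)\varepsilon$, and a small constant $\theta$ completes the proof.
\end{proof}

\section{Discussions}

\subsection{Comparison with the dissipativity certificate}

In the two-agent experiment of~\cite{han} with $\beta=1$ and $\lambda_n=0.5$, the largest certified step size is reported as $1.13$. This agrees with $\eta\opt=1.125$. A storage function $V$ satisfying the hypotheses of~\cite[Prop.~3]{han} obeys
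\[
V(\xi^0)\ge\Sigma:=\sum_{k\ge0}\frac1n\sum_{i=1}^n\big[f_0(x_i^k)-f_0\opt\big],
\]
whatever the supply rate. The usual stability calculation for quadratics shows the limits of this approach.

\begin{prop}\label{prop:quad}
If $\eta>\eta\opt$, the objective gap of the running average diverges on a scalar quadratic instance. If $\eta=\eta\opt$, there is a scalar quadratic instance with $\Sigma=\infty$. For small $\gamma>0$, there is one of radius $R$ with $\Sigma\ge cR^2/(\eta\gamma)$.
\end{prop}

\begin{proof}
In normalized units, take $f_i(y)=(1-\gamma)y^2/2$. The pair $x^k=\sigma^kv$, $u^k=(1-\gamma)x^k$ solves \eqref{eq:io} whenever $\sigma\ne1$ is a root of
\[
(z-\lambda_n)^2+h(1-\gamma)(z-1).
\]
It is generated by the instance \eqref{eq:tilt}, and its gap at time $k$, averaged over the agents, is $(1-\gamma)\sigma^{2k}/2$. The polynomial equals $2h\gamma$ at $z=-1$. For $\gamma<0$ it has a root $\sigma<-1$, so the running average diverges. For $\gamma=0$, the point $-1$ is a simple root. For small $\gamma$ there is consequently a real root $\sigma=-1+O(\gamma)$, and summing the gaps gives the other two claims.
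\end{proof}

Thus the $O(1/K)$ bound for the running average holds on all instances exactly when $\eta\le\eta\opt$. As $\eta$ increases to $\eta\opt$, its best constant stays bounded by Theorem~\ref{thm:upper}. The worst-case constant obtained from any such certificate grows at least as $1/\gamma$.

\subsection{Step sizes below the critical one}

For $\gamma>0$ the oscillation eventually dies out, but it determines the constant in the last-iterate rate.

\begin{prop}\label{prop:sub}
Let $n\ge2$. Let $V_\gamma$ be the least number such that $f_0(\bar x^K)-f_0\opt\le V_\gamma R^2/(\eta K)$ for all $K\ge1$ and all instances of radius $R$, in any dimension. For all small $\gamma>0$,
\[
c\gamma^{-1/4}\le V_\gamma\le C\gamma^{-1/4}\log^{1/4}(1/\gamma).
\]
\end{prop}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $m=1$ and $K=\lfloor c/\gamma\rfloor$. For the upper bound, Theorem~\ref{thm:upper} covers $K\le C\gamma^{-1}\log(1/\gamma)$. It remains to prove $f_0(\bar x^K)\le C/K$, in normalized units, for larger $K$. Put $\Delta:=z-1$ and
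\[
F_k:=\frac1n\sum_if_i(x_i^k),\qquad Y_k:=\norm{x_\perp^k}^2+\norm{s_\perp^k}^2,\qquad\Lambda_k:=F_k+Y_k .
\]
By \eqref{eq:interp}, $\norm{u^k}^2\le2F_k$ and $F_k\le\ip{u^k}{x^k}-\frac12\norm{u^k}^2$. With \eqref{eq:lin} and smoothness, these give
\begin{equation}\label{eq:Lam}
\norm{\Delta\xi^k}^2\le C\Lambda_k,\qquad f_0(\bar x^k)\le2\Lambda_k,\qquad\Lambda_k\le C(|\bar u^k|+Y_k).
\end{equation}

Fix $j$, and let all sums and suprema run over $k\ge j$. Co-coercivity gives $\ip{\Delta u}{\Delta p}\ge\gamma\norm{\Delta u}^2$. Lemma~\ref{lem:diss}, applied to $\Delta\xi$, therefore yields
\[
\sup\norm{\Delta u^k}^2+\sum\big(\gamma\norm{\Delta u^k}^2+|\Delta\bar u^k|^2+\norm{(z+1)\Delta u^k}^2\big)\le C\Lambda_j .
\]
The pair $(x_\perp,s_\perp)$ is the state of a stable system driven by $\Delta u_\perp$. Hence $\sup Y_k+\gamma\sum Y_k\le C\Lambda_j$.

Next, \eqref{eq:interp} gives $\Delta F_k\le\ip{u^{k+1}}{\Delta x^k}-\frac12\norm{\Delta u^k}^2$, and so
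\[
\Delta\big(F_k-\ip{u^k}{x_\perp^k}\big)+\frac h2|\bar u^k|^2\le\frac h2|\Delta\bar u^k|^2-\ip{\Delta u^k}{x_\perp^k}-\frac12\norm{\Delta u_\perp^k}^2 .
\]
Apart from a geometrically decaying free response, the sum of the last two terms is a quadratic form in $\Delta u$. In each mode its symbol is $h\re(z-\lambda)^{-2}-\frac12$. This is a smooth even function of the frequency and is nonpositive at $z=-1$, so it is at most $C|z+1|^2$. Truncating the input as in Lemma~\ref{lem:diss} shows that all partial sums of the right side are at most $C\Lambda_j$. Since $|\ip{u^k}{x^k_\perp}|\le F_k/2+Y_k$, we conclude that
\begin{equation}\label{eq:tail}
\sup\Lambda_k+\sum\big(|\bar u^k|^2+\gamma Y_k\big)\le C\Lambda_j .
\end{equation}

Suppose $\Lambda_j\le\delta$. By \eqref{eq:Lam} and \eqref{eq:tail}, at most $C(1/\delta+1/\gamma)$ later times have $\Lambda_k>\delta/2$. Repeated halving from $\Lambda_0\le C$ shows that any level $\delta\le1$ is reached within $C(1/\delta+\gamma^{-1}\log(2/\delta))$ steps. After that time, $\Lambda_k\le C\delta$ by \eqref{eq:tail}. Taking $\delta$ to be a large constant multiple of $1/K$ completes the proof.
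\end{proof}

\subsection{Comparison with the centralized gradient method}

For $n=1$ and $\eta=2/\beta$, the point $\hat x^{K,2}$ equals $x^{K-1}-\nabla f_0(x^{K-1})/\beta$. Our theorems thus show that $K-1$ gradient steps of size $2/\beta$, followed by one of size $1/\beta$, have worst-case error of order $\beta R^2K^{-2/3}$.

The construction explains why a network has a better exponent. The parameter $\tau$ is the time over which the path $X$ changes direction, and the gap produced is of order $(K\tau)^{-1/2}$. For one agent, the linear system dissipates nothing, and only smoothness of the objective limits the construction, through $\tau\ge K^{1/3}$. With two or more agents, changes of direction dissipate energy, and the construction requires $\tau\ge C_0K^{1/2}$.

\section{Conclusions}

For symmetric mixing matrices, the $O(1/K)$ guarantee of~\cite{han} extends to the critical step size and no further. At that step size, keeping this rate requires averaging over a constant fraction of the history. Short averages of even length have the exact worst-case rate $K^{-3/4}$ with two or more agents and $K^{-2/3}$ with one. Our lower bound uses a dimension that grows with $K$, and we have not tracked the dependence of the constants on $W$. The rates in fixed dimension, and those for the nonsymmetric matrices also allowed in~\cite{han}, remain open.

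\end{document}
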